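# The Reference Price in Robust Multiperiod Pricing: A Proof Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Thiele's reformulation theorem for robust multiperiod pricing. The model has one capacitated product, nonnegative prices, convex nominal demand and concave nominal revenue. Demand deviations are additive and lie in symmetric intervals, and their total is limited by a budget no larger than the sum of the half-widths. The theorem states that maximizing worst-case revenue is a convex problem with one additional variable, the reference price, and no additional constraint. The original proof uses linear programming duality and then locates the reference price by a second argument. We write down a worst-case demand and obtain both results from one chain of inequalities, without invoking any outside theorem.

## 1 Introduction

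A seller who prices a fixed stock over several periods rarely knows the distribution of demand. Robust optimization replaces the distribution by a set of scenarios, often limited by a budget as in Bertsimas and Sim [1]. Thiele [8] placed the budget on the total deviation of demand from its nominal value. Her main theorem [8, Theorem 2.2] turns the resulting max-min problem into a convex problem that penalizes the distance of each price from a common *reference price*. A companion result [8, Theorem 2.3] identifies this price. The model is developed further in [9, 10], and Guan and Mišić [3] review the later literature on robust pricing.

The proof in [8] removes two constraints from the inner problem, applies strong duality, and eliminates all but one of the dual variables. A separate study of slopes then locates the reference price. This is the only proof of the theorem that we have seen, and our comparisons refer to it. We have not examined the proofs in [9, 10].

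Our tool is classical. Certifying a threshold solution by subtracting the threshold is the argument of the Neyman–Pearson lemma [6], and our worst case is Dantzig's greedy solution of a continuous knapsack problem [2]. The penalty is a form of the quantile loss of Koenker and Bassett [5] and of the function that Rockafellar and Uryasev [7] use for conditional value-at-risk. The closest argument we know is the discrete step in Herdegen and Munari's proof of the dual representation of expected shortfall [4, Proposition 2]. We claim no novelty for this technique, and we use none of these results as a lemma.

The contributions are as follows:

1. We prove the reformulation theorem and the formula for the reference price together, under the hypotheses of [8]. The proof needs one linear equation in one unknown and the inequality $za\ge -|a|$ for $|z|\le 1$.
2. We obtain an explicit worst-case demand, and we determine when the reference price is unique for given prices.
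3. We carry the reformulation over to several products sharing one resource. We also treat multiplicative uncertainty, provided that the budget is at most the total half-width at every price vector satisfying the constraints.

Section 2 treats additive uncertainty, and the whole proof of the main theorem is in Section 2.2. Sections 3 and 4 give the extensions, and Section 5 concludes.

## 2 One Product with Additive Uncertainty

### 2.1 The Model

A stock $C$ is sold over periods $t=0,\dots,T-1$ at prices satisfying $0\le p_t^{\min}\le p_t\le p_t^{\max}$. The nominal demand $d_t(p_t)$ is nonnegative and convex, and the nominal revenue $p_t\,d_t(p_t)$ is concave. We write

$$R(\mathbf p)=\sum_t p_t\,d_t(p_t),\qquad D(\mathbf p)=\sum_t d_t(p_t).$$

The deterministic problem maximizes $R(\mathbf p)$ subject to $D(\mathbf p)\le C$ and the price bounds.

The actual demand is $d_t(p_t)+\delta_t z_t$, where $\delta_t\ge0$ is a known half-width, denoted $\widehat\delta_t$ in [8]. Let $W=\sum_t\delta_t$, and fix a budget $\Delta\in[0,W]$. A vector $\mathbf z$ is *admissible* for $\mathbf p$ if

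$$|z_t|\le1\ \ \forall t,\qquad -\Delta\le\sum_t\delta_tz_t\le\Delta,\qquad \sum_t\delta_tz_t\le C-D(\mathbf p). \tag{1}$$

The robust problem is

$$\max_{\mathbf p}\ \Big[R(\mathbf p)+\min_{\mathbf z\text{ admissible}}\ \sum_t p_t\delta_tz_t\Big]. \tag{2}$$

As in [8], a price vector is feasible for (2) if it lies within the bounds and has an admissible $\mathbf z$.

### 2.2 The Robust Formulation

For a given price vector and any real $x$, let

$$h(x)=-\Delta x-\sum_t\delta_t\,|p_t-x|.$$

**Theorem 2.1 (Robust formulation and reference price)** *Let $\mathbf p$ lie within the price bounds.*

*(a) An admissible $\mathbf z$ exists if and only if $D(\mathbf p)\le C+\Delta$.*

*(b) In that case,*

$$\min_{\mathbf z\text{ admissible}}\ \sum_tp_t\delta_tz_t=\max_{x\in\mathbb R}\,h(x).$$

*If $W>0$, the maximum is attained at the smallest price $x^*\in\{p_0,\dots,p_{T-1}\}$ satisfying*

$$\sum_{t:\,p_t\le x^*}\delta_t>\frac{W-\Delta}{2}. \tag{3}$$

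*(c) Problem (2) has the same optimal value and the same optimal price vectors as the convex problem*

$$\begin{aligned}\max_{\mathbf p,\,x}\quad & R(\mathbf p)-\Delta x-\sum_t\delta_t\,|p_t-x|\\ \text{s.t.}\quad & D(\mathbf p)\le C+\Delta,\qquad p_t^{\min}\le p_t\le p_t^{\max}\ \ \forall t.\end{aligned} \tag{4}$$

**Proof:** If $W=0$, then $\Delta=0$ and (a) and (b) are trivial. Let $W>0$. The largest price satisfies (3), so $x^*$ exists. Put

$$z_t^*=\begin{cases}\ \ 1,& p_t<x^*,\\ \ \ \theta,& p_t=x^*,\\ -1,& p_t>x^*.\end{cases}$$

For $\theta=1$, the total $\sum_t\delta_tz_t^*$ exceeds $-\Delta$, by (3). For $\theta=-1$ it is at most $-\Delta$, because either the next lower price fails (3), or there is no lower price and the total is $-W$. We can therefore choose $\theta\in[-1,1)$ so that

$$\sum_t\delta_tz_t^*=-\Delta. \tag{5}$$

(a) If $D(\mathbf p)\le C+\Delta$, then $\mathbf z^*$ is admissible by (5). Conversely, (1) implies $-\Delta\le C-D(\mathbf p)$.

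(b) For every real $x$ and every admissible $\mathbf z$,

$$\begin{aligned}h(x)&\le-\Delta x+\sum_t\delta_tz_t^*(p_t-x)&&\text{since }|z_t^*|\le1\\ &=\sum_tp_t\delta_tz_t^*&&\text{by (5)}\\ &=h(x^*)&&\text{by (5) and }z_t^*(p_t-x^*)=-|p_t-x^*|\\ &\le x^*\sum_t\delta_tz_t+\sum_t\delta_tz_t(p_t-x^*)&&\text{by (1) and }x^*\ge0\\ &=\sum_tp_t\delta_tz_t.\end{aligned} \tag{6}$$

Thus $x^*$ attains the maximum, $\mathbf z^*$ attains the minimum, and the two values agree.

(c) By (a), Problems (2) and (4) allow the same price vectors. By (b), their objectives agree once $x$ is optimized. Problem (4) is convex because $R$ is concave while $D$ and each $|p_t-x|$ are convex. □

**Analysis:** Problem (4) has one more variable than the deterministic problem and the same number of constraints. Parts (a)–(c) thus give Theorem 2.2 of [8], and (3) at the optimal prices gives its Theorem 2.3. Convexity and size are also the grounds on which [8] describes the two problems as equally tractable.

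The steps of the original proof disappear for the following reasons.

1. *No constraint has to be removed.* The vector $\mathbf z^*$ has the smallest total that the budget allows, so it meets both upper bounds in (1) whenever any vector is admissible. This includes the case $D(\mathbf p)=C+\Delta$, in which the capacity bound in (1) is tight.
2. *No duality theorem is needed.* The two optimal values meet in the middle of (6). The $2T$ auxiliary dual variables are never introduced and so need not be eliminated.
3. *No sign condition on $x$ has to be lifted.* The multiplier of an inequality is nonnegative, whereas $x$ is free in (4). The first line of (6) covers all real $x$.
4. *No second proof is needed for the reference price.* Condition (3) is what makes (5) solvable.

### 2.3 Consequences

The vector $\mathbf z^*$ describes the worst case: demand is as high as possible in periods priced below $x^*$, and as low as possible in periods priced above it.

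Condition (3) also has a simple reading. Add a fictitious period with price $0$ and weight $\Delta$, and give period $t$ the weight $\delta_t$. Then (3) says that the prices up to $x^*$ carry more than half of the total weight $W+\Delta$. The reference price is therefore a weighted median.

**Corollary 2.2 (Uniqueness of the reference price)** *Fix $\mathbf p$ feasible for (2), and let $W>0$. Then $x^*$ is the largest maximizer of $h$. It is the only maximizer if and only if $\sum_{t:\,p_t<x^*}\delta_t<(W-\Delta)/2$.*

**Proof:** The total $\sum_t\delta_tz_t^*$ varies with $\theta$, so some period $r$ has $p_r=x^*$ and $\delta_r>0$. By (6), $x$ maximizes $h$ exactly when all the inequalities

$$-\delta_t|p_t-x|\le\delta_tz_t^*(p_t-x)$$

are equalities. The one for $t=r$ is strict when $x>x^*$, since $\theta<1$. It is also strict when $x<x^*$ and $\theta>-1$. If $\theta=-1$, all of them are equalities for $x$ slightly below $x^*$. Finally, by (5), $\theta>-1$ is equivalent to the stated condition. □

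The formula of [8, Theorem 2.3] therefore always selects an optimal reference price, but there may be others.

A standard exchange argument shows that greater uncertainty in a period draws its price and the reference price together. This is a global statement about distances, in the spirit of the local result [8, Theorem 2.9(b)].

**Proposition 2.3 (Effect of the uncertainty in one period)** *Increase one half-width from $\delta_t$ to $\delta_t'>\delta_t$, keeping all other data fixed. If $(\mathbf p,x)$ and $(\mathbf p',x')$ solve (4) before and after the change, then $|p_t'-x'|\le|p_t-x|$.*

**Proof:** The feasible set does not change, and the new objective is the old one minus $(\delta_t'-\delta_t)|p_t-x|$. Each solution is at least as good as the other for its own objective. Adding these two inequalities gives $(\delta_t'-\delta_t)\big(|p_t'-x'|-|p_t-x|\big)\le0$. □

### 2.4 Example

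Take $T=3$ and $d_t(p_t)=a_t-p_t$, with $\mathbf a=(20,28,36)$ and $0\le p_t\le a_t-3$. Let $C=28$, $\Delta=1$ and $\boldsymbol\delta=(2,2,\eta)$, where $1<\eta\le3$. At the prices

$$\mathbf p^*=\Big(\frac{31}{2},\ \frac{34+\eta}{2},\ \frac{45-\eta}{2}\Big),$$

the construction gives $x^*=p_1^*$ and the deviations $(\delta_tz_t^*)_t=(2,\ \eta-3,\ -\eta)$. Keep these deviations fixed. The first two lines of (6) show that, at every feasible point, the objective of (4) is at most

$$\sum_tp_t\,(a_t-p_t+\delta_tz_t^*)+9\,\big(29-D(\mathbf p)\big).$$

This quadratic is maximized at $\mathbf p^*$. Since $D(\mathbf p^*)=29$, the bound is attained at $(\mathbf p^*,x^*)$, which is therefore optimal. The gap $p_2^*-x^*=11/2-\eta$ shrinks as $\eta$ grows, as Proposition 2.3 requires.

**Remark:** Stationarity in $p_0$ forces the capacity multiplier to equal $9$ for every such $\eta$, whereas Equation (42) of [8] would make it grow at rate $1/3$. The stationarity condition (14) of [8] omits the dependence on $x$ of the penalties in periods with $p_t\ne x$. The sensitivity formulas derived from that condition need correction, and we do not assert them. The reformulation theorem is unaffected.

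## 3 One Product with Multiplicative Uncertainty

Now let the demand be $d_t(p_t)(1+\delta_tz_t)$. The half-widths become $w_t(\mathbf p)=\delta_t\,d_t(p_t)$, and they replace $\delta_t$ in (1) and (2). Let $\Delta\ge0$.

**Corollary 3.1 (Multiplicative formulation)** *Suppose that $\Delta\le\sum_tw_t(\mathbf p)$ for every $\mathbf p$ within the bounds such that $D(\mathbf p)\le C+\Delta$. Then the robust problem has the same optimal value and optimal price vectors as (4) with $\delta_t$ replaced by $w_t(\mathbf p)$. When these weights are not all zero, (3) with the same replacement gives an optimal reference price.*

**Proof:** If $D(\mathbf p)>C+\Delta$, no $\mathbf z$ is admissible. Otherwise apply Theorem 2.1(a) and (b), which concern one fixed $\mathbf p$, with the half-widths $w_t(\mathbf p)$. □

**Remark:** This is the formulation of [8, Theorems 3.1(a) and 3.2], with an added hypothesis on $\Delta$ that cannot be dropped. If the hypothesis fails at some $\mathbf p$, then $h(x)\to+\infty$ as $x\to-\infty$, and the reformulated problem is unbounded. We make no convexity claim in the multiplicative case.

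## 4 Several Products

Let the nominal demand vector be $\mathbf a_t-\mathbf B_t\mathbf p_t$, with $\mathbf B_t$ positive definite. Prices are nonnegative, and product $j$ has an additive deviation of half-width $\delta_{tj}$ in period $t$.

**Corollary 4.1 (One shared resource)** *Suppose that each unit sold uses one unit of a single resource, and that $0\le\Delta\le\sum_{t,j}\delta_{tj}$. Then Theorem 2.1 holds with the periods $t$ replaced by the pairs $(t,j)$. In particular, one reference price serves all products and periods.*

**Proof:** Parts (a) and (b) do not use the form of $R$ or $D$. For (c), $R$ is concave and $D$ is affine. □

With $m\ge2$ resources, [8] offers a conservative formulation rather than an exact one. Its lower bound on revenue follows from the last two lines of (6) in vector form. Let $\mathbf F$ be the resource-product matrix, and take absolute values componentwise. If the deviations $\mathbf u_t$ satisfy $|\mathbf u_t|\le\boldsymbol\delta_t$ and $|\mathbf F\sum_t\mathbf u_t|\le\boldsymbol\Delta$, then for every $\mathbf y\in\mathbb R^m$,

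$$\sum_t\mathbf p_t^{\top}\mathbf u_t=\mathbf y^{\top}\mathbf F\sum_t\mathbf u_t+\sum_t(\mathbf p_t-\mathbf F^{\top}\mathbf y)^{\top}\mathbf u_t\ \ge\ -\boldsymbol\Delta^{\top}|\mathbf y|-\sum_t\boldsymbol\delta_t^{\top}|\mathbf p_t-\mathbf F^{\top}\mathbf y|.$$

Take $\mathbf y=\mathbf x^--\mathbf x^+$ with $\mathbf x^\pm\ge\mathbf 0$. It follows that the objective of Problem (111) in [8] never exceeds the revenue under any such deviation. We do not claim equality here.

## 5 Conclusions

For one resource and additive uncertainty, Thiele's reformulation follows from a single explicit scenario: raise demand in the cheap periods and lower it in the expensive ones, so that total demand falls by exactly the budget. The price at which the switch occurs is the reference price. One chain of inequalities shows that this scenario is a worst case and that this price is optimal.
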